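# On the Exact Bandwidth Condition for the Prediction of Conditionally Stationary Sequences

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We determine the bandwidth sequences for which the empirical conditional distribution function is strongly consistent, at almost every point, for all conditionally stationary sequences with locally comparable marginals and a given strong mixing rate. The answer is a series test, valid for rates ranging from arbitrarily slow polynomial decay to independence. If the mixing coefficients are of order $k^{-\gamma}$, the critical number of observations per window is $(\log n)^{1/\gamma}$, where Caires and Ferreira needed $\gamma>1$ and a power of $n$. If they decay exponentially, it is $(\log\log n)^2$. We also obtain the exact condition for the empirical regression function under polynomial mixing and polynomial tails. No densities or smoothness are assumed.

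*Mathematics Subject Classification:* 62G08, 62G20, 62M10, 60F15.
*Keywords and Phrases:* Nonparametric prediction, conditional distribution function, strong mixing, strong consistency, bandwidth.

## 1 Introduction

Let $X=\{X_i:i\in\mathbb N\}$ be a real time series, each term of which is to be predicted from the $m$ terms preceding it, and put

$$U_i=(X_i,\dots,X_{i+m-1}),\qquad V_i=X_{i+m},\qquad i\ge1. \tag{1.1}$$

Following Caires and Ferreira (2003), we call $X$ *conditionally stationary* if a single probability kernel $F(v|u)$ is a conditional distribution function of $V_i$ given $U_i=u$ for every $i$. The regression function, when it exists, is $R(u)=\int v\,dF(v|u)$.

Let $|\cdot|$ be the maximum norm and $S(u,h)=\{x\in\mathbb R^m:|x-u|<h/2\}$. The estimators of $F$ and $R$ based on the first $n$ pairs are

$$F_n(v|u)=\frac{\sum_{i=1}^n1_{[V_i\le v,\,U_i\in S(u,h_n)]}}{\sum_{i=1}^n1_{[U_i\in S(u,h_n)]}},\qquad R_n(u)=\int v\,dF_n(v|u),$$

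with $0/0=0$. We always assume that $0<h_n\le1$, $h_n\to0$ and $nh_n^m\to\infty$. Our question is how fast $nh_n^m$ must grow for these estimators to converge a.s. at almost all $u$.

For i.i.d. pairs the standard condition is $nh_n^m/\log n\to\infty$; see Devroye (1981), Greblicki et al. (1984) and Stute (1986). The finer $\log\log n$ threshold for independent data goes back to Deheuvels (1974) in density estimation. Kozek et al. (1998) and Dony and Einmahl (2009) give refinements for regression.

For mixing sequences, distribution-free results were obtained by Boente and Fraiman (1989). Irle (1997) and Walk (2010) developed covariance methods that admit slowly decreasing coefficients. Caires and Ferreira (2003), building on Collomb (1984), replaced stationarity by conditional stationarity, and their Theorems 2.1 and 2.2 are the results closest to ours. More recently, Matsuoka and Torrent (2026) obtained pointwise rates for heterogeneous data. They assume coefficients of order $k^{-\gamma}$ with $\gamma>3$, windows of probability exceeding $n^{-1/2}$, and bounds on joint window probabilities. To our knowledge, the available theorems on pointwise a.s. convergence under polynomial strong mixing, with no assumption on joint distributions, all need $nh_n^m$ to grow like a power of $n$.

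We show that a power of $\log n$ is enough, and we find the exact condition. If $\alpha(1),\alpha(2),\dots$ are the mixing coefficients, put

$$\psi(x)=e^{-x}+\sup_{k\ge1}\alpha(k)e^{-x/k},\qquad a_j=\min\{nh_n^m:2^j\le n<2^{j+1}\}.$$

The condition is

$$\sum_j\psi(\varepsilon a_j)<\infty\quad\text{for every }\varepsilon>0. \tag{1.2}$$

It requires no regularity of $\{h_n\}$. When $nh_n^m$ is non-decreasing it takes the following forms.

| $\alpha(k)$ | Caires and Ferreira (sufficient) | Condition (1.2) (necessary and sufficient) |
|---|---|---|
| $Ce^{-\theta k}$ | $nh_n^m/(\log n)^2\to\infty$ | $nh_n^m/(\log\log n)^2\to\infty$ |
| $Ck^{-\gamma}$, $\gamma>1$ | $nh_n^m/n^{5/(2\gamma+3)}\to\infty$, up to logarithms | $\sum_n n^{-1}(nh_n^m)^{-\gamma}<\infty$ |
| $Ck^{-\gamma}$, $0<\gamma\le1$ | not covered | $\sum_n n^{-1}(nh_n^m)^{-\gamma}<\infty$ |

The gain has a simple source. When blocks of length $q$ are replaced by independent ones, the usual bound for a deviation of size $y$ acquires a remainder of order $n\alpha(q)/y$ (Rio (2017), Theorem 6.1), however rarely the window is visited. We show that, on average over the windows of probability $p$, the remainder is only of order $np\,\alpha(q)/y$. That integration over $u$ helps under strong mixing is known for the variance of density estimators (Rio (2017), Chapter 1). Here we need it for tail probabilities.

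Section 2 proves the sufficiency of (1.2) and a corresponding theorem for $R_n$. Section 3 proves that both conditions are necessary. Section 4 shows by an example that convergence uniformly in $v$ needs a proviso on the jumps of $F(\cdot|u)$.

## 2 Consistency

In this section $(U_i,V_i)$, $i\ge1$, is any sequence in $\mathbb R^m\times\mathbb R$ with a common conditional distribution function $F(v|u)$. Writing $\mathcal F_{s,t}$ for the sigma field generated by the pairs with indices from $s$ to $t$, we suppose that

$$|P(A\cap B)-P(A)P(B)|\le\alpha(k),\qquad A\in\mathcal F_{1,n},\ B\in\mathcal F_{n+k,\infty},\ n,k\ge1. \tag{2.1}$$

The $\alpha(k)$ need only be upper bounds. Our first tool is an inequality of Dehling and Philipp (1982), which also follows from its scalar version and Grothendieck's inequality.

**Lemma 2.1.** *Let $\xi,\xi'$ be bounded random elements of a separable real Hilbert space, measurable with respect to $\mathcal F_{1,n}$ and $\mathcal F_{n+k,\infty}$ respectively. Then*
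$$|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le10\,\alpha(k)\,\|\xi\|_\infty\|\xi'\|_\infty .$$

We use it as follows. Let $\nu$ be a finite measure on $\mathbb R^m$. Let $f(u),g(u)$ be bounded, jointly measurable complex random functions, determined by these two sigma fields, with $\int|f|^2d\nu\le A$ and $\int|g|^2d\nu\le B$ surely. With $\operatorname{Cov}(f,g)=Efg-Ef\,Eg$, we have

$$\int|\operatorname{Cov}(f(u),g(u))|\,\nu(du)\le10\,\alpha(k)\sqrt{AB}. \tag{2.2}$$

To see this, multiply $f(u)$ by a deterministic factor of modulus one that makes the covariance non-negative. Then apply the lemma to $f$ and $\bar g$ in $L^2(\nu)$, regarded as a real space.

The second tool is geometric. For a probability measure $\lambda$ on $\mathbb R^m$ and $p>0$, let
$$\rho_p(u)=\sup\{h\in(0,1]:\lambda(S(u,h))\le p\},\qquad\sup\emptyset=0.$$
By left continuity, for $h\in(0,1]$ we have $\lambda(S(u,h))\le p$ if and only if $h\le\rho_p(u)$. In particular $\rho_p$ is a Borel function.

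**Lemma 2.2.** (i) *For $\lambda$-a.a. $u$, $\inf_{0<h\le1}h^{-m}\lambda(S(u,h))>0$.*

(ii) *If $f\in L^1(\lambda)$, then for $\lambda$-a.a. $u$ the $\lambda$-average of $|f-f(u)|$ over $S(u,h)$ tends to $0$ as $h\downarrow0$.*

(iii) *For every $x$, $\lambda\{u:x\in S(u,\rho_p(u))\}\le2^mp$.*

*Proof.* Parts (i) and (ii) are standard differentiation theorems; see Devroye (1981). Part (iii) is the cone argument of Stone (1977). Let $Q$ be one of the $2^m$ closed orthants with vertex $x$. If $u\in Q$ and $x\in S(u,\rho_p(u))$, every point of $\{u'\in Q:|u'-x|\le|u-x|\}$ is within $|u-x|$ of $u$. This set therefore lies in $S(u,\rho_p(u))$ and has measure at most $p$. These sets are nested and cover all such $u$, so each orthant contributes at most $p$. □

Our assumptions are the following, where $\mu$ is the distribution of $U_1$.

**B0** For some $\delta\in(0,1]$ the sequence $k^\delta\alpha(k)$ is non-increasing.

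**B1** For each compact $\mathsf K$ there is $C_{\mathsf K}$ such that $C_{\mathsf K}^{-1}\mu(B)\le P(U_i\in B)\le C_{\mathsf K}\mu(B)$ for all $i$ and all Borel $B\subset\mathsf K$.

**B2** For some $r>1$, $\sup_iP(|V_i|>v)=O(v^{-r})$ as $v\to\infty$.

Assumption **B1** is equivalent to assumption A1 of Caires and Ferreira. Assumption **B2**, needed only for $R_n$, follows from their A2. Assumption **B0** holds for $\alpha(k)=0$, $Ck^{-\gamma}$ and $C\exp(-\theta k^\tau)$, for all $\gamma,\theta,\tau>0$. It implies

$$\bar\alpha(q):=\sum_{s\ge0}\alpha(2^sq)\le C\alpha(q),\qquad\psi(tx)\le Ct^{-\delta}\psi(x)\quad(t,x\ge1). \tag{2.3}$$

The first bound is immediate. For the second, if $k\ge t$ and $l=\lceil k/t\rceil$, then $\alpha(k)e^{-tx/k}\le(2/t)^\delta\alpha(l)e^{-x/l}$. The terms with $k<t$, and the term $e^{-tx}$, are handled by $\alpha(k)\le\alpha(1)k^{-\delta}$ and the inequality $z^\delta e^{-zx}\le e^{-x}$ for $z\ge1$.

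In the model (1.1), it does not matter whether the mixing assumption is placed on $X$ or on the pairs. If $X$ has coefficients $\alpha$ satisfying **B0**, the pairs have coefficients $\alpha(k-m)$ for $k>m$ and $Ck^{-\delta}$ for $k\le m$, with $C$ large. These satisfy **B0**, and their function $\psi$ is at most a constant times $\psi(x/(m+1))$. Thus (1.2) carries over.

The next two lemmas contain the main estimate. Let $\nu$ be a measure on $\mathbb R^m$ of mass at most 1, and let $\varphi$ be a Borel function with

$$0\le\varphi\le1,\qquad\int\varphi(u,x,v)\,\nu(du)\le p\quad\text{for all }(x,v). \tag{2.4}$$

Put $Y_i(u)=\varphi(u,U_i,V_i)$ for $i\le n$, $Y_i=0$ for $i>n$, and $W=\sum_iY_i$. For an integer $q\in[1,n]$, let $Z_l=\sum_{(l-1)q<i\le lq}Y_i$. For each $u$, let the $Z_l^*$ be independent variables with the same distributions as the $Z_l$. Let $T_0^*,T_1^*$ be their sums over even and odd $l$. We usually omit the argument $u$.

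**Lemma 2.3.** *Suppose $\alpha$ is non-increasing and (2.4) holds. There is an absolute constant $C$ such that, for $y>0$,*
$$\int P(|W-EW|>4y)\,d\nu\le\sum_{s=0}^1\int P(|T_s^*-ET_s^*|>y)\,d\nu+C\,\frac{np}{y}\,\bar\alpha(q).$$

*Proof.* We compare characteristic functions by repeated halving, a device familiar from the theory of $\rho$-mixing (Ibragimov (1975)).

Take the blocks of one parity, append zero blocks, and relabel them $Z_1,\dots,Z_{2^J}$ with $2^J\le4n/q$. Blocks with labels $l<l'$ are at least $(l'-l)q$ apart in time. Let $T$ be their sum and $T^*$ its independent counterpart. Fix $t\in\mathbb R$, and for a set $I$ of labels put $\zeta_I=\exp(\mathrm it\sum_{l\in I}Z_l)$. Since $|e^{\mathrm iz}-1|^2\le2|z|$, we have surely

$$\int|\zeta_I-1|^2d\nu\le2|t|pq\,\#I. \tag{2.5}$$

Consider adjacent intervals of labels $I=(z-2^j,z]$ and $I'=(z,z+2^j]$, and define
$$I_s=\{l\in I:l\le z+1-2^s\},\qquad I'_s=\{l\in I':l\ge z+2^s\}.$$
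Then $\zeta_I-1=\sum_{s=0}^jf_s$ and $\zeta_{I'}-1=\sum_{s=0}^jg_s$, where $f_s=\zeta_{I_s}-\zeta_{I_{s+1}}$ and $g_s=\zeta_{I'_s}-\zeta_{I'_{s+1}}$.

Since $|f_s|=|\zeta_{I_s\setminus I_{s+1}}-1|$, (2.5) gives $\int|f_s|^2d\nu\le2^{s+1}|t|pq$, and likewise for $g_s$. The observations determining $f_s$ and $g_{s'}$ are at least $2^{\max(s,s')}q$ apart. By (2.2),

$$\int|\operatorname{Cov}(\zeta_I,\zeta_{I'})|\,d\nu\le20|t|pq\sum_{s,s'\le j}2^{(s+s')/2}\alpha\big(2^{\max(s,s')}q\big)\le120|t|pq\sum_{s\le j}2^s\alpha(2^sq).$$

The quantity $\Delta_I=|E\zeta_I-\prod_{l\in I}E\zeta_{\{l\}}|$ vanishes for singletons and satisfies
$$\Delta_{I\cup I'}\le\Delta_I+\Delta_{I'}+|\operatorname{Cov}(\zeta_I,\zeta_{I'})|.$$
Repeated halving of $(0,2^J]$ produces $2^{J-j-1}$ pairs of intervals of length $2^j$. Since $\sum_{j\ge s}2^{s-j-1}=1$, summation gives

$$\int|Ee^{\mathrm itT}-Ee^{\mathrm itT^*}|\,d\nu\le480\,|t|\,np\,\bar\alpha(q). \tag{2.6}$$

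Now fix a smooth $\chi$ with $1_{[-1,1]}\le\chi\le1_{[-2,2]}$, and write $\chi(z)=\int e^{\mathrm itz}\hat\chi(t)\,dt$. As $ET=ET^*$,
$$\begin{aligned}P(|T-ET|>2y)&\le1-E\chi\big((T-ET)/y\big)\\&\le P(|T^*-ET^*|>y)+\int|\hat\chi(t)|\,|Ee^{\mathrm itT/y}-Ee^{\mathrm itT^*/y}|\,dt.\end{aligned}$$
Integrate with respect to $\nu$, use (2.6), and add the bounds for the two parities. □

**Lemma 2.4.** *Suppose* **B0** *and (2.4) hold. Suppose also that $EY_i(u)\le b/n$ for all $i$ and $\nu$-a.a. $u$, where $0<b\le np$. For $\varepsilon\in(0,1]$ and $c=(\varepsilon/48)^2$,*
$$\int P(|W-EW|>\varepsilon b)\,d\nu\le C\,\frac{np}{b}\,\big\{\psi(cb)+n^{-\delta/4}\big\},$$
*where $C$ depends only on $\varepsilon$, $\delta$ and $\alpha$.*

*Proof.* For independent $\xi_l\in[0,M]$, the inequalities of Bernstein and Bennett give

$$P\Big(\Big|\sum(\xi_l-E\xi_l)\Big|>z\Big)\le2e^{-z^2/(3Mb)}\quad\text{if }\sum E\xi_l\le b,\ 0<z\le b, \tag{2.7}$$

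$$P\Big(\Big|\sum(\xi_l-E\xi_l)\Big|>z\Big)\le2\Big(\frac{ew}{Mz}\Big)^{z/M}\quad\text{if }\sum E\xi_l^2\le w. \tag{2.8}$$

Put $y=\varepsilon b/4$. If $b>\sqrt n$, the result follows from Lemma 2.3 with $q=[n^{1/4}]$, from (2.7), and from $\bar\alpha(q)\le Cn^{-\delta/4}$. If $y<8$ it is trivial, since then $\psi(cb)\ge e^{-1}$.

Assume therefore that $b\le\sqrt n$ and $y\ge8$. Take $q=[y/4]$, so that $y/8\le q\le y/4$. By (2.3),
$$\bar\alpha(q)\le Ce^{cb/q}\psi(cb)\le C'\psi(cb),$$
so the last term in Lemma 2.3 has the required size.

We shall truncate the independent blocks at a level that depends on $u$. Define
$$D(u)=e^{-cb}+b^{-2}\sum_{k=1}^qe^{-cb/k}\sum_iE[Y_i(u)Y_{i+k}(u)].$$
By (2.2), $\int E[Y_iY_{i+k}]\,d\nu\le10p\,\alpha(k)+(b/n)^2$. As $q\le b\le\sqrt n$, it follows that
$$\int D\,d\nu\le10\,\frac{np}{b}\,\psi(cb)+n^{-1/2}.$$
It remains to prove, for $\nu$-a.a. $u$ and either parity, that

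$$P(|T^*-ET^*|>y)\le CD. \tag{2.9}$$

We may assume $D<1$. Put $K=2cb/\log(1/D)$, and note that $K\ge2$ because $D\ge e^{-cb}$. By (2.7), the sum of the variables $Z_l^*1_{[Z_l^*\le6K]}$ deviates from its mean by more than $y/2$ with probability at most
$$2\exp\{-\varepsilon^2b/(1152K)\}=2D.$$

For the remaining parts, let $Q_l$ be the sum of $Y_iY_{i'}$ over the pairs in block $l$ with $i'-i\ge K$. Since $0\le Y_i\le1$, we have $Z_l^2\le3KZ_l+2Q_l$, and hence $Z_l^21_{[Z_l>6K]}\le4Q_l$. Also $e^{-cb/k}\ge\sqrt D$ for $k\ge K$. Therefore
$$\sum_lE\big[Z_l^21_{[Z_l>6K]}\big]\le4\sum_{K\le k\le q}\sum_iE[Y_iY_{i+k}]\le4b^2\sqrt D.$$
Apply (2.8) with $M=q$ and $z=y/2$. The exponent $z/M$ is at least 2, and the base is at most $C\sqrt D$. So the sum of the $Z_l^*1_{[Z_l^*>6K]}$ deviates from its mean by more than $y/2$ with probability at most $2C^2D$; this bound is trivial if the base exceeds 1. This proves (2.9). □

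**Theorem 2.1.** *Suppose* **B0** *and* **B1** *hold and $\{h_n\}$ satisfies (1.2). Then for $\mu$-a.a. $u$, with probability 1:*

(i) *$F_n(\cdot|u)$ converges weakly to $F(\cdot|u)$;*

(ii) *$\sup_v|F_n(v|u)-F(v|u)|\to0$, provided every discontinuity of $F(\cdot|u)$ is an atom of the distribution of $V_1$.*

*The same holds with $h_n$ replaced by any bandwidths $\hat h_n\ge h_n$ tending to zero, which may depend on $u$ and on the data.*

*Proof.* Let $g\ge0$ be a Borel function with $Eg(V_1)<\infty$. Put
$$R_g(u)=\int g(v)\,dF(v|u),\qquad N_n(g,B)=\sum_{i\le n}g(V_i)1_{[U_i\in B]}.$$
Let $\lambda$ be the probability measure proportional to $(1+R_g)\,d\mu$; it has the same null sets as $\mu$. We shall show, when $g\le1$, that for $\mu$-a.a. $u$

$$\sup_{h_n\le h\le1}\frac{|N_n(g,S(u,h))-EN_n(g,S(u,h))|}{n\lambda(S(u,h))}\to0\quad\text{a.s.} \tag{2.10}$$

The bound $g\le1$ and condition (1.2) are used only in step (b).

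**(a)** *Reduction to a grid.* We use monotonicity, in the manner of Etemadi (1981). By Lemma 2.2(i) it suffices to consider $u$ in the Borel set
$$\mathsf L=\{u:|u|\le\Lambda,\ \lambda(S(u,h))\ge h^m/\Lambda\text{ for all }h\in(0,1]\},$$
for a fixed integer $\Lambda$. Let $\nu$ be the restriction of $\lambda$ to $\mathsf L$. By **B1** there is $C_0\ge1$ such that

$$E[g(V_i)1_{[U_i\in B]}]\le C_0\lambda(B)\quad\text{for all }i\text{ and all Borel }B\subset\{|x|\le\Lambda+1\}. \tag{2.11}$$

Let $\eta$ be a negative power of 2, and let $j$ be large. Put
$$p_l=(1+\eta)^la_j/(2^{j+1}\Lambda).$$
There are $O(j)$ integers $l\ge0$ with $p_l<1$. For these, if $\rho_{p_l}(u)<\rho_{p_{l+1}}(u)$, define
$$B_l^-(u)=\{x:|x-u|\le\rho_{p_l}(u)/2\},\qquad B_l^+(u)=S(u,\rho_{p_{l+1}}(u)),$$
so that $p_l\le\lambda(B_l^-)\le\lambda(B_l^+)\le p_{l+1}$. Otherwise let both sets be empty.

Let $\mathcal E_j(u)$ be the event that

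$$|N_n(g,B_l^\pm(u))-EN_n(g,B_l^\pm(u))|>\eta\,np_l \tag{2.12}$$

for some such $l$, some choice of sign, and some $n$ in the grid $\{2^j(1+s\eta):s=0,\dots,1/\eta\}$.

Suppose $u\in\mathsf L$, $2^j\le n<2^{j+1}$ and $h_n\le h\le1$, and write $S=S(u,h)$. Then $\lambda(S)>p_0$, so $p_l<\lambda(S)\le p_{l+1}$ for one of our $l$, and $B_l^-\subset S\subset B_l^+$. If $n'\le n\le n''$ are consecutive grid points, then
$$N_{n'}(g,B_l^-)\le N_n(g,S)\le N_{n''}(g,B_l^+).$$
By (2.11), the expectations of the outer terms differ by at most $4C_0\eta2^jp_l$. Outside $\mathcal E_j(u)$, the supremum in (2.10) is therefore at most $6C_0\eta$ for all these $n$. By Fubini's theorem and the Borel–Cantelli lemma, (2.10) follows once we show that, for every $\Lambda$ and $\eta$,

$$\sum_j\int P(\mathcal E_j(u))\,\nu(du)<\infty. \tag{2.13}$$

**(b)** *Proof of (2.13) for $g\le1$.* Apply Lemma 2.4 with
$$\varphi(u,x,v)=g(v)1_{[x\in B_l^\pm(u)]},\quad p=2^{m+1}C_0p_l,\quad b=2C_0np_l,\quad\varepsilon=\eta/(2C_0).$$
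Its hypotheses hold by Lemma 2.2(iii) and (2.11), and $np/b=2^m$. The $\nu$-integral of the probability of (2.12) is thus at most
$$C\big\{\psi(c'(1+\eta)^la_j)+2^{-j\delta/4}\big\},$$
with $C,c'>0$ independent of $j$, $l$ and $n$. Summing over the grid by means of (2.3), we get for large $j$
$$\int P(\mathcal E_j(u))\,\nu(du)\le C\big\{\psi(c'a_j)+j2^{-j\delta/4}\big\}.$$
This is summable by (1.2).

**(c)** *The ratio.* Write again $S=S(u,h)$. For $h\le1$, **B1** gives $EN_n(1,S)\ge n\mu(S)/C_{\mathsf K}$, where $\mathsf K$ is the closure of $S(u,1)$. Together with conditional stationarity it also gives
$$\Big|\frac{EN_n(g,S)}{EN_n(1,S)}-R_g(u)\Big|\le\frac{C_{\mathsf K}^2}{\mu(S)}\int_S|R_g-R_g(u)|\,d\mu,$$
which is the bias bound of Caires and Ferreira. By Lemma 2.2(ii), for $\mu$-a.a. $u$ the right side tends to zero and $\lambda(S)/\mu(S)$ stays bounded as $h\downarrow0$. Hence (2.10), applied to $g$ and to the constant 1, implies

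$$\frac{N_n(g,S(u,\hat h_n))}{N_n(1,S(u,\hat h_n))}\to R_g(u) \tag{2.14}$$

a.s., simultaneously for all sequences $\hat h_n\ge h_n$ tending to zero.

**(d)** *Conclusion.* Apply (2.14) to the indicators of $(-\infty,v]$ and $(-\infty,v)$, where $v$ is rational or an atom of $V_1$. This is a countable family that does not depend on $u$. Convergence at the rationals gives (i). Weakly convergent distribution functions converge uniformly if their values and left limits converge at each jump of the limit, and this gives (ii). □

Let us evaluate (1.2) when $nh_n^m$ is non-decreasing.

If $\alpha(k)=Ck^{-\gamma}$, then $\psi(x)\asymp x^{-\gamma}$ as $x\to\infty$. By Cauchy condensation, (1.2) becomes $\sum n^{-1}(nh_n^m)^{-\gamma}<\infty$. Thus $nh_n^m\sim(\log n)^s$ is admissible exactly when $s>1/\gamma$. For $\gamma>1$, Stute's condition for independent data is already sufficient.

If $\alpha(k)=C\exp(-\theta k^\tau)$, then $-\log\psi(x)\asymp x^{\tau/(1+\tau)}$. For non-decreasing $t_j$, the series $\sum e^{-\varepsilon t_j}$ converges for all $\varepsilon>0$ if and only if $t_j/\log j\to\infty$. So (1.2) becomes
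$$nh_n^m/(\log\log n)^{1+1/\tau}\to\infty.$$
For $\alpha=0$ we recover the classical threshold $nh_n^m/\log\log n\to\infty$.

The hypotheses of Caires and Ferreira imply ours, whatever the mixing rate. They provide integers $k_n=[n/(2q_n)]\in[1,n]$ with $\alpha(k_n)=O(1/n)$ and $nh_n^m/(k_n\log n)\to\infty$. Take the smallest possible $\alpha$, which is non-increasing, so that $\alpha(n)=O(1/n)$. The majorant
$$\tilde\alpha(k)=k^{-1/2}\sup_{l\ge k}l^{1/2}\alpha(l)$$
satisfies **B0** and is $O(\alpha(k)^{1/2})$. Splitting the supremum in the corresponding $\psi$ at $k_n$ gives $\psi(\varepsilon nh_n^m)=O(n^{-1/2})$, and (1.2) follows.

**Theorem 2.2.** *Suppose $\alpha(k)=O(k^{-\gamma})$ for some $\gamma>0$, and* **B1** *and* **B2** *hold. If*

$$\sum_ja_j^{-\kappa}<\infty,\qquad\kappa=\frac{\gamma(r-1)}{\gamma+r}, \tag{2.15}$$

*then for $\mu$-a.a. $u$, $R_n(u)\to R(u)$ with probability 1. The same holds for bandwidths $\hat h_n$ as in Theorem 2.1.*

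*Proof.* We may take $\alpha(k)=Ck^{-\gamma}$ and $\delta=\min(\gamma,1)$, so that $\psi(x)\le C'x^{-\gamma}$ for all $x>0$. By steps (a) and (c) above, it suffices to prove (2.13) for $g(v)=\max(\pm v,0)$.

Consider one of the events (2.12), with $j$ large. Put
$$A=np_l\ge1,\qquad M=\min\{A^{\gamma/(\gamma+r)},\,n^{\delta/8}\},$$
and write $g=g'+g''$ with $g'=\min(g,M)$.

Apply Lemma 2.4 as in step (b), now to $g'/M$, with the same $p$, with $b=2C_0A/M$, and with $\varepsilon=\eta/(4C_0)$. The $\nu$-integral of the probability that $N_n(g',B_l^\pm)$ deviates from its mean by more than $\eta A/2$ is at most
$$CM\{(A/M)^{-\gamma}+n^{-\delta/4}\}\le C\{A^{-\kappa}+n^{-\delta/8}\}.$$

By Lemma 2.2(iii) and **B2**,
$$\int EN_n(g'',B_l^\pm(u))\,\nu(du)\le2^{m+1}p_l\sum_{i\le n}Eg''(V_i)\le CAM^{1-r}.$$
Markov's inequality therefore bounds the corresponding integral for $g''$ by
$$CM^{1-r}\le C\{A^{-\kappa}+n^{-\delta(r-1)/8}\}.$$

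Since $A\ge(1+\eta)^la_j/(2\Lambda)$, summation over the grid gives
$$\int P(\mathcal E_j(u))\,\nu(du)\le C\{a_j^{-\kappa}+j2^{-cj}\}$$
for some $c>0$. This proves (2.13). □

In particular, $nh_n^m\ge(\log n)^s$ with $s>1/\kappa$ suffices. The hypotheses of Theorem 2.2 of Caires and Ferreira force $\alpha(k)=O(1/k)$ and $nh_n^m/n^{1/r}\to\infty$, so they imply (2.15). Those authors also discuss complete convergence and uniformity in $u$, which we do not treat.

## 3 Sequences with Repeated Words

We now show that (1.2) and (2.15) cannot be weakened, even in the time series model (1.1). Long repetitions are a familiar source of counterexamples under mixing; compare Berbee (1987). Here they are arranged so that any $d:=m+1$ consecutive observations are i.i.d. Conditional stationarity and **B1** then hold trivially.

Call a point of $[0,1]^d$ a *word* and its coordinates *letters*, and mark one of the $d$ positions. Given $k\in\mathbb N$ and a set $E\subset[0,1]$ of measure $\pi\in(0,1/3]$, a *block* is a random string of $k$ words formed as follows.

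- With probability $\pi$ the block is *repetitive*: one word is drawn uniformly among those whose marked letter is in $E$, and is written $k$ times.
- Otherwise, $k$ independent words are drawn uniformly among those whose marked letter is outside $E$.

Let $\mathcal J$ be a set of large integers, all congruent modulo 3. For $j\in\mathcal J$ let parameters $k_j\le a_j$, $E_j$ and $\pi_j$ be given. Since $a_j=o(2^j)$, we can place
$$L_j=[2^{j-1}/(dk_j)]\ge2^{j-2}/(dk_j)$$
consecutive blocks with these parameters in the time interval $(2^{j-1},2^j]$. Let all remaining $X_i$ be uniform, and let the blocks and the remaining terms be mutually independent.

Any $d$ consecutive terms are independent and uniform. Indeed, those lying in one block occupy different positions in their words. Given the type of the block they are independent, and the unmarked ones are uniform. Averaging over the type makes the marked one uniform too.

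The sequence $X$ has mixing coefficients at most $\alpha$, for non-increasing $\alpha$, provided that for each $j$

$$k_j=1\quad\text{or}\quad3\pi_j\le\alpha(dk_j). \tag{3.1}$$

To see this, note that $(X_i)_{i\le n}$ and $(X_i)_{i\ge n+l}$ are independent unless one block with $k_j>1$ contains both $n$ and $n+l$, in which case $l<dk_j$. Conditioning that block to be non-repetitive restores independence and changes every probability by at most $\pi_j$. The left side of (2.1) is then at most $3\pi_j\le\alpha(l)$.

Let $n_j\in[2^j,2^{j+1})$ attain the minimum defining $a_j$. For fixed $u$, put $S_j=S(u,h_{n_j})$ and $\mathcal G_j=\sigma(X_i:i\le2^{j-1})$. Let $N_j$, $N_j'$ and $N_j''$ count the $i$ with $U_i\in S_j$ in the respective ranges
$$i\le n_j,\qquad i\le2^{j-1}-m+1,\qquad 2^{j-1}<i\le n_j.$$
Then $N_j\le N_j'+N_j''+m$, the variable $N'_j$ is $\mathcal G_j$-measurable, and $N_j''$ is independent of $\mathcal G_j$.

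**Lemma 3.1.** *Suppose $EN_j\le Ca_j$. For $j\in\mathcal J$ let $A_j$ be an event determined by $X_1,\dots,X_{n_j+m}$ on which $N_j''\le Ca_j$. Suppose $P(A_j|\mathcal G_j)\ge w_j$ for constants $w_j\ge0$ with $\sum w_j=\infty$. Then a.s. there is an infinite sequence of $j$ along which $A_j$ occurs and $N_j/a_j$ is bounded.*

*Proof.* Fix $\Lambda>0$. Let $B_j=[N_j'\le\Lambda a_j]$ and $\Omega_t=[\sum w_j1_{B_j}\le t]$. By Markov's inequality $P(B_j\cap\Omega_t)\ge P(\Omega_t)-C/\Lambda$. Since $\sum w_jP(B_j\cap\Omega_t)\le t$, we must have $P(\Omega_t)\le C/\Lambda$ for every $t$. Hence $\sum P(A_j\cap B_j|\mathcal G_j)=\infty$ with probability at least $1-C/\Lambda$.

As $A_j\cap B_j\in\mathcal G_{j+3}$, Lévy's conditional Borel–Cantelli lemma shows that these events occur infinitely often with at least that probability. Let $\Lambda\to\infty$. □

**Theorem 3.1.** *Suppose $\alpha$ satisfies* **B0** *and (1.2) fails. There is a sequence $X$ with mixing coefficients at most $\alpha$, any $m+1$ consecutive terms of which are independent and uniform on $[0,1]$, such that for a.a. $u\in(0,1)^m$*
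$$\limsup_n\big|F_n(\tfrac12|u)-\tfrac12\big|>0$$
*with probability 1.*

*Proof.* **(a)** *Choice of the parameters.* Take $\varepsilon\le1/16$ with $\sum\psi(\varepsilon a_j)=\infty$, and put $\eta=\varepsilon/(2d)$. By (2.3), the series still diverges when restricted to the $j$ with $a_j\le2^{j/2}$. We keep only these $j$, for which $h_{n_j}\le2^{-j/(2m)}$.

If $\sum e^{-\varepsilon a_j}=\infty$, take $k_j=1$ and $\pi_j=1/3$. Otherwise, let $l_j$ maximize $\alpha(l)e^{-\varepsilon a_j/l}$ over $1\le l\le\lceil\varepsilon a_j\rceil$. Allowing larger $l$ increases the maximum by a factor of at most $e$. In this case take
$$k_j=\max(1,[l_j/d])\ge l_j/(2d),\qquad\pi_j=\tfrac13\min(1,\alpha(l_j)).$$
In both cases (3.1) holds, $k_j\le a_j$ for large $j$, and
$$\sum_j\pi_je^{-\eta a_j/k_j}=\infty.$$
The $j$ with $\pi_j<2h_{n_j}$ contribute a finite amount, and we discard them. Let $\mathcal J$ consist of the large remaining $j$ in a residue class modulo 3 on which the series diverges.

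Mark the first position, and let $E_j=\theta_j+[0,\pi_j]$ modulo 1. Let $\mathcal J(u)$ be the set of $j\in\mathcal J$ for which $S_j\subset E_j\times[0,1]^{m-1}$.

Suppose for a moment that the $\theta_j$ are independent and uniform. For fixed $u\in(0,1)^m$, the events $[j\in\mathcal J(u)]$ are independent, and for large $j$ they have probability at least $\pi_j/2$. Hence a.s.

$$\sum_{j\in\mathcal J(u)}e^{-\eta a_j/k_j}=\infty. \tag{3.2}$$

By Fubini's theorem we can fix the $\theta_j$ so that (3.2) holds for a.a. $u$. This defines $X$.

**(b)** *The deviation.* Fix such a $u$ and a large $j\in\mathcal J(u)$, and write $h=h_{n_j}$. Let $G$ be the set of points within $h/2$ of one of $u_1,\dots,u_m,1-u_1,\dots,1-u_m$. It is symmetric about $1/2$ and has measure at most $1/2$.

Call a block in $(2^{j-1},2^j]$ *useful* if it is repetitive and its word lies in $S_j\times G^c$. This has probability at least $h^m/2$. The number $H$ of useful blocks is thus binomial with
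$$EH\ge a_j/(16dk_j)\ge1/(16d).$$
Put $H_0=\lceil\eta a_j/k_j\rceil$. Since $\eta\le1/(32d)$, the Paley–Zygmund inequality gives
$$P(H\ge H_0)\ge P(H>EH/2)\ge c_0:=\frac1{4(16d+1)}.$$
As $EN_j\le a_j$, the event $B=[H\ge H_0,\ N_j''\le2a_j/c_0]$ has probability at least $c_0/2$. It is independent of $\mathcal G_j$.

Let
$$T_j=\sum_{i\le n_j}1_{[U_i\in S_j]}\big(2\cdot1_{[V_i\le1/2]}-1\big).$$
Condition on the set of useful blocks and on all the observations, except for the side of $1/2$ on which the last letter of each useful block's word falls. These sides are independent fair signs $\sigma_1,\dots,\sigma_H$.

A vector $U_i$ containing such a letter is outside $S_j$ for either sign. So $N_j''$ and $B$ are determined by the conditioning, as is every event of $\mathcal G_j$. Each such letter occurs $k_j$ times as a response $V_i$ with $U_i\in S_j$. Therefore
$$T_j=T'+k_j(\sigma_1+\dots+\sigma_H),$$
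where $T'$ is determined by the conditioning.

On $B$, suppose for definiteness that $T'\ge0$. With conditional probability at least $2^{-H_0-1}$, the first $H_0$ signs are positive and the others have a non-negative sum. In that case $T_j\ge\eta a_j$. The case $T'<0$ is symmetric. Hence $A_j=B\cap[|T_j|\ge\eta a_j]$ satisfies
$$P(A_j|\mathcal G_j)\ge\frac{c_0}8\,e^{-\eta a_j/k_j}.$$
The same bound holds for the larger event $[|T_j|\ge\eta a_j,\ N_j''\le2a_j/c_0]$, which is determined by $X_1,\dots,X_{n_j+m}$. On this event
$$\big|F_{n_j}(\tfrac12|u)-\tfrac12\big|=\frac{|T_j|}{2N_j}\ge\frac{\eta a_j}{2N_j}.$$
The result follows from (3.2) and Lemma 3.1. □

**Theorem 3.2.** *Let $\alpha(k)=Ck^{-\gamma}$ with $C,\gamma>0$, let $r>1$, and suppose (2.15) fails. There is a sequence $X$ with mixing coefficients at most $\alpha$, any $m+1$ consecutive terms of which are independent with $P(X_i>v)=v^{-r}$ for $v\ge1$, such that for every $u\in(1,\infty)^m$*
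$$\limsup_nR_n(u)=\infty$$
*with probability 1.*

*Proof.* Choose $t_j\to\infty$ so slowly that $\sum t_j^{-1-\gamma}a_j^{-\kappa}=\infty$ and, for large $j$,
$$k_j:=\lceil t_ja_j^{r/(\gamma+r)}\rceil\le a_j.$$
Let $\mathcal J$ consist of the large $j$ in a residue class modulo 3 on which this series diverges. Mark the last position, and take $\pi_j=\alpha(dk_j)/3$ and $E_j=(0,\pi_j)$. Finally, apply the map $x\mapsto x^{-1/r}$ to every term of the resulting sequence. This gives the stated distributions and mixing coefficients, and $EN_j\le r^ma_j$.

Let $H$ count the repetitive blocks in $(2^{j-1},2^j]$ whose first $m$ transformed letters form a point of $S_j$. It is binomial, and
$$EH=L_j\pi_j\mu(S_j)\asymp a_jk_j^{-1-\gamma}\asymp t_j^{-1-\gamma}a_j^{-\kappa}.$$
This tends to zero, so $P(H\ge1)\ge EH/2$ for large $j$.

At most $dk_j+m$ of the $U_i$ meet a given block, and the others are independent of it. Hence
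$$E[HN_j'']\le(dk_j+m+r^ma_j)\,EH\le C_1a_j\,EH.$$
It follows that $A_j=[H\ge1,\ N_j''\le4C_1a_j]$ has probability at least $EH/4$. This event is independent of $\mathcal G_j$, and it is determined by $X_1,\dots,X_{n_j+m}$ because the type of a block can be read from its marked letters.

All responses are positive, so on $A_j$
$$R_{n_j}(u)\ge k_j\pi_j^{-1/r}/N_j\ge c\,t_ja_j/N_j$$
for some $c>0$. Lemma 3.1 completes the proof. □

These examples establish necessity within the conditionally stationary class. They are not strictly stationary, and we make no claim of sharpness for that smaller class.

## 4 An Illustration with a Markov Chain

Let $m=1$, and let $X$ be the stationary chain on $[0,1]$ that at each step stays put with probability $1/2$ and otherwise moves to an independent uniform point. It has $\alpha(k)\le2^{-k}$ and
$$F(v|u)=\tfrac12v+\tfrac121_{[v\ge u]},\qquad0\le v\le1.$$
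By Theorem 2.1, the condition $nh_n/(\log\log n)^2\to\infty$ ensures that $F_n(\cdot|u)$ converges weakly to $F(\cdot|u)$, a.s. for a.a. $u$. The conditional sample quantiles, and with them the endpoints of the predictive intervals, are therefore strongly consistent.

Uniform convergence in $v$, however, fails for every choice of bandwidths. For fixed $u$, almost surely no observation equals $u$. Hence $F_n(\cdot|u)$ is continuous at $u$, and
$$\sup_v|F_n(v|u)-F(v|u)|\ge\tfrac14\quad\text{for all }n.$$

The argument is general. Under **B1** all the $V_i$ have the same atoms, so a jump of $F(\cdot|u)$ at any other point prevents uniform convergence. The proviso in Theorem 2.1(ii) is thus necessary. It must also be added to Theorem 2.1 of Caires and Ferreira (2003), where uniform convergence is stated without it. It holds automatically when $F(\cdot|u)$ is continuous, and for a.a. $u$ when $V_1$ is discrete.
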